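# How Many Traces Does Key Enumeration Save? Minimax Rank Bounds for Side-Channel Analysis with Unknown Discrete Leakage

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nouraniboosjin and Ganji gave trace budgets that suffice for a prescribed key rank. We determine how far any such guarantee can be improved when the leakage is an unknown distribution on a finite alphabet. In our model, a key from an abelian group of order $M$ is added to a uniform known input, and traces take $L\ge\max\{M,256\}$ values. The profiling and target devices leak identically, and distinct keys induce distributions at statistical distance at least $\varepsilon\le1/8$. We characterize the achievable combinations of profiling budget $N_p$, attack budget $N_a$, and rank $r$, up to polylogarithmic factors in the budgets and a factor of two in the rank. Suppose that key addition is XOR and that the budgets exceed two necessary testing thresholds by a polylogarithmic factor. Then the optimal worst-case guessing entropy is, up to universal constants,
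$$\min\Big\{M,\ 1+\frac{(ML)^2}{\varepsilon^4N_pN_a\max\{N_p,N_a\}}\Big\}.$$
It therefore follows a power law, and enumerating keys saves a polynomial factor in traces. The results are asymptotic and concern worst-case leakage.

**Keywords:** Side-Channel Analysis · Guessing Entropy · Key Enumeration · Minimax Lower Bounds · Distribution Testing.

## 1 Introduction

The power drawn by a cryptographic device depends on the values it processes, and side-channel analysis (SCA) turns this dependence into a ranking of key candidates. The correct key need not come first. If its rank is at most $r$, the adversary finishes by trying $r$ candidates. Evaluations therefore report top-$r$ success and the expected rank, called guessing entropy (GE) [2]. A profiled attack thus spends three resources: $N_p$ profiling traces, $N_a$ attack traces, and $r$ guesses.

Nouraniboosjin and Ganji [1] relate these resources through Probably Approximately Correct (PAC) guarantees that need no parametric leakage model. They bound the probability that each wrong key overtakes the correct one. For a trained classifier they use Bernstein's inequality, and for a maximum mean discrepancy (MMD) score they use Cantelli's inequality. Summing over wrong keys bounds GE. As they note, the resulting budgets are sufficient but are not shown to be necessary.

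Mutual-information bounds limit the success rate [3] and the rank statistics [4] of every attack. They hold even for an adversary who knows the leakage, so they do not measure the cost of learning it. Masure et al. [5] study that cost through the convergence of information estimates.

The closest results come from distribution testing. The cost of deciding whether two unknown distributions are equal is known for equal [6] and unequal [7] sample sizes. Gerber and Polyanskiy [8] and Gerber, Han, and Polyanskiy [9] determine the cost of attributing a sample to one of two sources that are themselves known only through samples. This is the problem of comparing two keys. Kumar, Pote, and Scarlett [10] treat several sources, with an upper bound based on pairwise comparisons. Shift recovery under Gaussian noise is studied as multireference alignment [11]. To our knowledge, none of these works determines what is gained by returning a list of keys.

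**Minimax formulation.** Let the key lie in an abelian group $G$ of order $M$, and let traces take $L\ge\max\{M,256\}$ values. Inputs are uniform and known, and distinct keys are separated by $\varepsilon\le1/8$ in total variation. Section 2 gives the full model. Put
$$W=ML,\qquad n=\max\{N_p,N_a\},\qquad m=\min\{N_p,N_a\}.$$
For $1\le r<M$, let $s_r$ be the smallest order of a subgroup of $G$ with more than $r$ elements. Define
$$\Gamma=\frac{W^2}{\varepsilon^4n^2m},\qquad \Phi_0=\min\Big\{m\varepsilon^2,\frac{nm\varepsilon^4}{W}\Big\},\qquad \Phi_r=\min\Big\{\Phi_0,\frac{s_r}{\Gamma},\frac{r\sqrt m}{\Gamma}\Big\}.\tag{1}$$
Up to logarithms, the tests of [8, 9] recover the key when $\Phi_0\gtrsim1$ and $\Gamma\lesssim1$. We claim no novelty for these two thresholds. Our subject is the range $\Gamma\gg1$, where those tests give no guarantee.

**Our approach.** A comparison of two keys can be made hard by hiding a weak signal among likely traces that look the same under both keys. To confuse many keys at once, these traces must look the same under many shifts. This spreads their probability, and they then hide less. Our lower bound constructs leakage of this kind. Our attack shows that no other leakage is much harder, because the keys it has not yet eliminated identify shifts under which the leakage is nearly invariant.

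The lower bound builds on the random signs of Paninski [12] and the heavy and light elements of [13, 6]. The attack builds on flattening [14], minimum-distance selection [15], and cube doubling [16]. The new steps are flattening with the surviving key list and the transport inequality of Lemma 5.

**Our contributions.** In this model we prove the following; see also Table 1.

- If $\Phi_r$ is below a universal constant, then in the worst case every attack has GE at least $0.4(r+1)$ and reaches rank at most $(r+1)/2$ with probability at most $0.6$ (Theorem 1).
- If $\Phi_r$ exceeds a polylogarithmic threshold, an attack running in time polynomial in $W$ and $n$ reaches rank at most $r$ with high probability (Theorem 2).
- If $M$ is a power of two and $\Phi_0$ exceeds a polylogarithmic threshold, the optimal worst-case GE is $\Theta(\min\{M,1+\Gamma\})$. For prime $M$ and $\Gamma$ polylogarithmically below $M$, it is $1+\Gamma/\sqrt m$ up to logarithms (Theorem 3).

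For example, take XOR, $L=M$, $\varepsilon=1/8$, and $N_p=N_a=M^a$ with fixed $1<a<4/3$. The two-source bounds do not apply at these budgets, and the optimal worst-case GE is $\Theta(M^{4-3a})$ as $M\to\infty$.

## 2 Background

**Notation.** The trace alphabet is $\mathcal X$, with $|\mathcal X|=L$, and $\Omega=G\times\mathcal X$. For $\omega=(u,x)$ and $z\in G$, write $\omega+z=(u+z,x)$. For functions on $\Omega$ or $G$, let $T_zf(\omega)=f(\omega-z)$ and $\langle f,g\rangle=\sum fg$. For $\mu$ on $G$, let $f*\mu=\sum_z\mu(z)T_zf$. Logarithms are natural, and all constants, including implicit ones, are universal. **Throughout, $M\ge2$, $L\ge\max\{M,256\}$, $0<\varepsilon\le1/8$, and $m\ge1$.**

### 2.1 Side-Channel Analysis and Key Rank

The trace $X$ depends on the uniform public input $P$ and the key $k$ only through $U=P+k$. A public bijection applied to $U$, such as the AES S-box in [1], only renames the classes. The *leakage* is the law $p$ of $(U,X)$. Let $\mathcal P_\varepsilon$ be the set of laws on $\Omega$ with $U$ uniform and
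$$\mathrm{TV}(p,T_hp)\ge\varepsilon\quad\text{for all }h\ne0.$$

An attack receives $N_p$ profiling pairs $(U,X)\sim p$ and $N_a$ attack pairs $(P,X)\sim T_{-k^\star}p$, all independent. It knows all parameters except $p$ and $k^\star$, and it outputs scores $S(k)$. As in [1], ties count against it:
$$R=1+\#\{k\ne k^\star:S(k)\ge S(k^\star)\},\qquad \mathrm{GE}^\star=\inf_{\text{attacks}}\ \sup_{p\in\mathcal P_\varepsilon,\ k^\star\in G}\mathbb E R.$$

The class $\mathcal P_\varepsilon$ is closed under shifts, so exchanging the two samples gives the same problem with key $-k^\star$. We may therefore assume $N_p=n$ and $N_a=m$. Dividing both budgets by a constant changes (1) only by constant factors. Our attacks may thus use a bounded number of independent batches of these sizes.

### 2.2 Concentration and Two-Source Testing

**Fact 1 (Chernoff and Bernstein bounds [17]).** *Let $Y$ be a sum of independent variables $Y_i$, and let $\xi>0$.*

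*(a) If $0\le Y_i\le a$, then $|\sqrt Y-\sqrt{\mathbb EY}|\le\sqrt{2a\xi}$ except with probability $2e^{-\xi}$.*

*(b) If $|Y_i|\le a$ and $\sum\mathbb EY_i^2\le v$, then $Y\ge\mathbb EY-\sqrt{2v\xi}-a\xi/3$ except with probability $e^{-\xi}$.*

**Fact 2 ([9, Lemma 1 and Proposition 2]).** *Suppose we have $n$ samples from each of two unknown distributions on $W$ points at total variation distance at least $\varepsilon$, and $m\le n$ further samples from one of them. If $m\varepsilon^2\ge C$ and $nm\min\{n,W\}\varepsilon^4\ge CW^2$, a polynomial-time test identifies the source with probability at least $2/3$.*

## 3 Lower Bounds for Every Attack

We construct a random leakage under which $r+1$ keys produce almost the same data.

### 3.1 Nearly Invariant Profiles

**Lemma 1.** *For $1\le r<M$, there are a set $\mathcal A$ of $r+1$ keys and a distribution $\beta$ on $G$, with support $B$ of size $b\le\min\{s_r,106r\sqrt m\}$, such that*
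$$|B-B|\le2b,\qquad\|\beta\|_\infty\le\frac3b,\qquad\sqrt m\,\big\|\sqrt\beta-T_k\sqrt\beta\big\|_2\le\frac1{30}\quad(k\in\mathcal A).$$

*Proof.* If $s_r\le106r\sqrt m$, take $\beta$ uniform on a subgroup of order $s_r$ and choose $\mathcal A$ inside it.

Otherwise, a composition series gives subgroups $H_0<H_1$ with cyclic quotient and $|H_0|\le r<|H_1|$. Label the cosets by integers, using a generator of the quotient. Put $a=\lfloor r/|H_0|\rfloor$ and $v=\lceil52a\sqrt m\rceil$. Then $2v|H_0|\le106r\sqrt m<s_r\le|H_1|$, so there are more than $2v$ cosets.

Let $\sqrt\beta$ be proportional to $v-|i|$ on coset $i$ for $|i|<v$, and zero elsewhere. Then $b=(2v-1)|H_0|$ and $|B-B|\le2b$. Since $\sum_{|i|<v}(v-|i|)^2\ge2v^3/3$, we have $\|\beta\|_\infty\le3/b$, and a shift by one coset moves $\sqrt\beta$ by at most $\sqrt3/v$ in $\ell_2$. Cosets $0,\dots,a$ contain more than $r$ keys. Each of these keys moves $\sqrt\beta$ by at most $\sqrt3a/v\le1/(30\sqrt m)$. ∎

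### 3.2 Leakage Construction

Fix a distribution $\beta$ with support $B$ of size $b$ and $|B-B|\le2b$, an integer $t\ge1$, and an even $d\ge2$. Color $G$ so that distinct elements $u_0$ of the same color have disjoint translates $u_0+B$. Greedy coloring uses at most $2b$ colors, and one color suffices if $b=1$.

A *cell* is a pair $(u_0,i)\in G\times[t]$, so there are $N_c=tM$ cells. Each cell independently receives a random distribution $\theta$ on the *rows* $[d]$. It also receives, for each $u\in G$, an independent uniformly random vector $\sigma_u\in\{\pm1\}^d$ with sum zero. To sample from $p$, choose a uniform cell, draw $U\sim T_{u_0}\beta$, and draw row $y$ with probability
$$\frac{\theta(y)}2+\frac{1+8\varepsilon\sigma_U(y)}{2d}.\tag{2}$$
The trace is $X=(i,\mathrm{color}(u_0),y)$. Then $U$ is exactly uniform, and $(U,X)$ determines the cell. We use two versions, each with at most $L$ trace values.

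- *Flat version.* Here $\beta$ is the point mass at $0$, $t=\lfloor L/2\rfloor$, $d=2$, and $\theta$ is uniform.
- *Peaked version.* Here $\beta$ comes from Lemma 1, $t=\lceil1200n/M\rceil$, and $d=2\lfloor L/(4bt)\rfloor$, which requires $L\ge4bt$. The law $\theta$ is uniform on a uniformly random subset of $[d]$ of size $\min\{Z,d\}$, where $\Pr[Z=a]=2^{-a}$ for $a\ge1$.

**Lemma 2 (Separation).** *In both versions, $\Pr[p\notin\mathcal P_\varepsilon]\le1/100$.*

*Proof.* Condition on every $\theta$, and let $\zeta(\omega)$ be the contribution of the sign term in (2) to $p(\omega)$. The function $|\zeta|$ is deterministic and has mass $4\varepsilon/N_c$ in each cell. For $h\ne0$, the symmetric variable $\zeta(\omega)$ is independent of $p(\omega-h)$. Hence $\mathbb E|p(\omega)-p(\omega-h)|\ge|\zeta(\omega)|$, and $\mathbb E\|p-T_hp\|_1\ge4\varepsilon$.

Redrawing the signs of one cell changes $\|p-T_hp\|_1$ by at most $16\varepsilon/N_c$. By McDiarmid's inequality and a union bound over $h$, the failure probability is at most $Me^{-N_c/32}$. This is below $1/100$, because $N_c\ge128M$ in the flat version and $N_c\ge\max\{M,1200\}$ in the peaked version. ∎

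In the peaked version, the random number of peaks makes every pattern of repeated rows plausible. This conceals the signs.

**Lemma 3 (One cell).** *Fix the values $u_1,\dots,u_j$ of $j$ observations in one peaked cell. Let $\mathsf P$ be the law of their rows, averaged over $\theta$ and $\sigma$. Let $\mathsf Q$ be the same law with all signs replaced by zero. If the $u_i$ are distinct, then $\mathsf P=\mathsf Q$. In all cases,*
$$\mathrm{KL}(\mathsf P\|\mathsf Q)\le(36j)^j(8\varepsilon)^4/d^2.$$

*Proof.* Let $\rho=\theta/2+1/(2d)$, a probability vector. Expand
$$\mathsf P(y_1,\dots,y_j)=\mathbb E\prod_i\big(\rho(y_i)+4\varepsilon\sigma_{u_i}(y_i)/d\big)$$
according to the set $I$ of sign factors. The term $I=\emptyset$ is $\mathsf Q$. Any other term has $\ell_1$ norm
$$(4\varepsilon)^{|I|}\,\mathbb E_y\Big|\mathbb E_\sigma\prod_{i\in I}\sigma_{u_i}(y_i)\Big|,$$
where the $y_i$ are independent and uniform. It vanishes if $|I|=1$ or if the $u_i$ are distinct.

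Otherwise, fix $i\in I$ and all rows except $y_i$. Let $v<j$ be the number of distinct rows at the other indices $i'\in I$ with $u_{i'}=u_i$. With probability $v/d$, the row $y_i$ is one of them. With probability $(d-v)/d$ it is new. In that case, the conditional mean of its sign given the other signs in the product is at most $v/(d-v)$ in absolute value. The displayed expectation is thus at most $2j/d$, and
$$\|\mathsf P-\mathsf Q\|_1\le2^j(4\varepsilon)^2\cdot2j/d\le3^j(8\varepsilon)^2/d.$$

Both laws are invariant under permutations of $[d]$, so their divergence equals that of the induced equality patterns of the rows. Under $\mathsf Q$, a pattern with $a\le\min\{j,d\}$ blocks arises if all rows are drawn from $\theta$, the support of $\theta$ has size $a$, and the draws match the pattern. Its probability is therefore at least $2^{-j}2^{-a}a^{-j}\ge(4j)^{-j}$. Hence $\mathrm{KL}\le\chi^2\le(4j)^j\|\mathsf P-\mathsf Q\|_1^2$. ∎

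### 3.3 Rank Lower Bound

**Theorem 1 (Necessary budgets).** *There is a constant $c>0$ with the following property. If $1\le r<M$ and $\Phi_r\le c$, then there is a distribution of $(p,k^\star)$ on $\mathcal P_\varepsilon\times G$ under which every attack satisfies*
$$\Pr[R\le j]\le\frac j{r+1}+\frac1{10}\qquad\text{for all }j\ge0.$$
*In particular, $\mathrm{GE}^\star\ge0.4(r+1)$.*

*Proof.* Let $\mathsf P_k$ be the law of all the data under key $k$, averaged over the random leakage. It suffices to find a set $\mathcal A$ of $r+1$ keys and one law $\mathsf Q$ with
$$\mathrm{TV}(\mathsf P_k,\mathsf Q)\le1/15\qquad(k\in\mathcal A).\tag{3}$$
Indeed, at most $j$ keys can have rank at most $j$. For $k^\star$ uniform on $\mathcal A$, (3) therefore gives $\Pr[R\le j]\le j/(r+1)+1/15$. Conditioning on $p\in\mathcal P_\varepsilon$ adds at most $1/100$, by Lemma 2. Summing $\Pr[R>j]$ over $0\le j\le r$ gives the GE bound.

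Put $c_0=10^{-6}$ and take $c<c_0$.

*Case 1: $\Phi_0\le c_0$.* This is a second-moment argument of the kind used in [8, 12]. Take the flat version and any $\mathcal A$. Cell $\ell$ has one relevant sign $\sigma_\ell$, and $p$ takes the values $(1\pm\gamma)/(2N_c)$ with $\gamma=4\varepsilon$. Under $\mathsf Q$, keep the law of the profiling data and draw the attack data independently and uniformly from these $2N_c$ points. Expanding the square of the likelihood ratio gives
$$1+\chi^2(\mathsf P_k\|\mathsf Q)=\mathbb E\Big(1+\frac{\gamma^2}{N_c}\sum_\ell\sigma_\ell\sigma'_\ell\Big)^m\le\mathbb E\exp\Big(\frac{m\gamma^2}{N_c}\sum_\ell\sigma_\ell\sigma'_\ell\Big),$$
where $\sigma,\sigma'$ are independent draws from the posterior given the profiling data.

Condition on the numbers $j_\ell$ of profiling observations in the cells. The products $\sigma_\ell\sigma'_\ell$ are then independent, and the mean of each is the expected squared posterior mean of $\sigma_\ell$. By Pinsker's inequality, this is at most twice the mutual information between $\sigma_\ell$ and its $j_\ell$ observations, hence at most $2j_\ell\gamma^2$. The trivial bound $\sigma_\ell\sigma'_\ell\le1$ and Hoeffding's lemma give
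$$\log(1+\chi^2)\le\min\Big\{m\gamma^2,\frac{(2nm+m^2/2)\gamma^4}{N_c}\Big\}\le2304\,\Phi_0,$$
since $N_c\ge W/3$. This implies (3).

*Case 2: $\Phi_0>c_0$.* Now $\min\{s_r,r\sqrt m\}\le c\Gamma$. Take the peaked version and the set $\mathcal A$ of Lemma 1, so that $b\le106c\Gamma$. From $n^2\ge nm>c_0W\ge c_0M^2$ we get $1200n\le N_c\le2200n$. Also $n\Gamma\le W/c_0$. For small $c$ it follows that $4bN_c\le W$. The construction is therefore defined, and $d\ge W/(4bN_c)$.

Add the cell of every observation to the data. Define $\mathsf Q_k$ like $\mathsf P_k$, but set the signs to zero in each cell that receives an attack observation. Since $(n+m)/N_c\le1/600$, a given cell receives exactly $j$ observations, at least one of them from the attack sample, with probability at most
$$\frac m{N_c}\cdot\frac{600^{-(j-1)}}{(j-1)!}.$$
Two of their $U$-values then coincide with probability at most $\binom j2\cdot3/b$. The chain rule and Lemma 3 give
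$$\mathrm{KL}(\mathsf P_k\|\mathsf Q_k)\le\frac{3m(8\varepsilon)^4}{bd^2}\sum_{j\ge2}\frac{\binom j2(36j)^j}{600^{j-1}(j-1)!}\le\frac{900m(8\varepsilon)^4}{bd^2}=O\Big(\frac b\Gamma\Big)=O(c).$$
Here $j\binom j2\le3^j$ and $j^j\le e^jj!$ bound the $j$th summand by $300^j/600^{j-1}$. For small $c$, Pinsker's inequality gives $\mathrm{TV}(\mathsf P_k,\mathsf Q_k)\le1/30$.

Under $\mathsf Q_k$, given the cells, the attack inputs are independent of each other and of all other data. Their laws are $T_{u_0-k}\beta$, and nothing else depends on $k$. Subadditivity of squared Hellinger distance and Lemma 1 give $\mathrm{TV}(\mathsf Q_k,\mathsf Q_0)\le1/30$. Thus (3) holds with $\mathsf Q=\mathsf Q_0$. ∎

## 4 PAC Guarantees by Key Elimination

The attack keeps a list of keys and removes those that fail a test. We show that any list of more than $r$ keys loses a member.

Fix $1\le r<M$ and $\delta\in(0,1)$, and put $\Lambda=\log(W/\delta)$. Sections 4.1–4.3 assume $n<W$. Let $s=2^J$ be the largest power of two with
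$$s\le\min\{s_r,\ r\sqrt m,\ W/n\}.$$
Since $s\le M\le\sqrt W$ and $W\ge512$, we have $J+1\le\Lambda$.

### 4.1 Shifts Generated by the Surviving Keys

For $\mathbf z=(z_1,\dots,z_J)\in G^J$ and $\mathbf e\in\{0,1\}^J$, let $\pi_j(\mathbf e)=e_1z_1+\dots+e_jz_j$. Let $\nu_j$ be the law of $\pi_j(\mathbf e)$ for uniform $\mathbf e$, and define
$$\mu(z)=\sum_{j=0}^J2^j\langle\nu_j,T_z\nu_j\rangle.$$
Then $\mu(0)\ge1$ and $\|\mu\|_1\le2s$. Call $\mathbf z$ *spread* if $\|\mu\|_\infty\le\Lambda^2$.

**Lemma 4.** *Let $E=-E\subseteq G$ contain $0$ and have more than $r$ elements. In time polynomial in $M$, one can find a spread tuple in which each $z_j$ is a sum of at most $1+3\cdot2^j/r$ elements of $E$.*

*Proof.* Let $E_t$ be the set of sums of $t\ge1$ elements of $E$. We first recall a standard growth bound. If $E_t$ is the subgroup generated by $E$, then $|E_t|\ge s_r$. Otherwise the Cayley graph contains a geodesic of length $t$ from $0$. The translates of $E$ by its vertices at distances $0,3,6,\ldots\le t-1$ are disjoint subsets of $E_t$, so $|E_t|\ge tr/3$. In either case, $t=\lceil3\cdot2^j/r\rceil$ gives $|E_t|\ge2^j$ for $j\le J$.

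The numbers $\langle\nu_{j-1},T_z\nu_{j-1}\rangle$ sum to one over $z\in G$. Choose $z_j\in E_t$ for which this number is at most $2^{-j}$. Since $\nu_j=(\nu_{j-1}+T_{z_j}\nu_{j-1})/2$,
$$2^j\|\nu_j\|_2^2\le2^{j-1}\|\nu_{j-1}\|_2^2+\tfrac12.$$
Hence $\|\mu\|_\infty\le\sum_{j=0}^J(1+j/2)\le\Lambda^2$. ∎

### 4.2 A Transport Inequality

Fix $\mathbf z$. Call $\alpha:\Omega\to[0,\infty)$ *sparse* if $\alpha*\mu\le1$ on the support of $\alpha$. This implies $\alpha\le1$. Call a pair $(\omega,\mathbf e)$ *good* if
$$(\alpha*\nu_j)(\omega+\pi_j(\mathbf e))\le2^{1-j}\qquad\text{for all }0\le j\le J.$$
With $\mathbf 1_\omega$ denoting the indicator of a point, define
$$f_j=2^{-J}\sum_{(\omega,\mathbf e)\text{ good}}\alpha(\omega)\,\mathbf 1_{\omega+\pi_j(\mathbf e)}.$$
We have $f_j\le\alpha*\nu_j$, and $f_j$ vanishes wherever $\alpha*\nu_j>2^{1-j}$. Hence $f_j\le2^{1-j}$.

For $1\le j\le J$, let $f_j^+$ be the part of the sum for $f_{j-1}$ in which $e_j=1$. Then
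$$f_j=f_{j-1}-f_j^++T_{z_j}f_j^+,\qquad0\le f_j^+\le f_{j-1}\le2^{2-j}.\tag{4}$$
The *probes* of $\alpha$ are $\alpha$ itself and the functions $2^{j-2}f_j^+$. All of them take values in $[0,1]$. Call a probe $f$ *$(E,\eta)$-stable* if
$$\Big|\sqrt{\langle p,T_{z+h}f\rangle}-\sqrt{\langle p,T_zf\rangle}\Big|\le\eta\qquad(z\in G,\ h\in E).$$

**Lemma 5 (Transport).** *Let $E$ and $\mathbf z$ be as in Lemma 4. If $\alpha$ is sparse and all its probes are $(E,\eta)$-stable, then*
$$\sqrt{\langle p,\alpha\rangle}\le\frac2{\sqrt s}+7\eta+\frac{30\eta\sqrt s}r.$$

*Proof.* For $\omega$ in the support of $\alpha$,
$$\mathbb E_{\mathbf e}\sum_{j=0}^J2^j(\alpha*\nu_j)(\omega+\pi_j(\mathbf e))=(\alpha*\mu)(\omega)\le1.$$
By Markov's inequality, $(\omega,\mathbf e)$ is good for at least half of all $\mathbf e$. Thus $f_0\ge\alpha/2$.

Apply stability once for each summand of $z_j$. This gives
$$\Big|\sqrt{\langle p,f_j^+\rangle}-\sqrt{\langle p,T_{z_j}f_j^+\rangle}\Big|\le2^{1-j/2}(1+3\cdot2^j/r)\,\eta.$$
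The map $x\mapsto\sqrt{a+x^2}$ is 1-Lipschitz for $a\ge0$. By (4), the same bound therefore holds for $|\sqrt{\langle p,f_{j-1}\rangle}-\sqrt{\langle p,f_j\rangle}|$. Summing over $j$ and using $f_J\le2/s$ gives
$$\sqrt{\langle p,\alpha\rangle/2}\le\sqrt{2/s}+2\eta\sum_{j=1}^J\big(2^{-j/2}+3\cdot2^{j/2}/r\big).$$
Finally, $\sum_j2^{-j/2}\le2.42$ and $\sum_j2^{j/2}\le3.42\sqrt s$. ∎

### 4.3 The Attack

Let $F$, $A$, and $H$ be histograms of counts from independent profiling batches of sizes $n$, $n$, and $m$. Let $H'$ be the histogram of $m$ attack observations. Put $\xi=C_1\Lambda^2$ for a large constant $C_1$, and $\lambda_0=4\Lambda^2\xi$.

Given a spread tuple $\mathbf z$ and $h\ne0$, define the *load* $g=(F+T_hF)*\mu$, which is at most $2n\Lambda^2$. Partition $\Omega$ into at most $2\Lambda$ levels:
$$\Omega_{\lambda_0}=\{g\le\lambda_0\},\qquad\Omega_\lambda=\{\lambda/2<g\le\lambda\}\quad\text{for }\lambda=2^i\lambda_0,\ 1\le i\le\lceil\log_2n\rceil.$$
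For each level, put
$$\alpha_\lambda=\frac{\mathbf 1_{\Omega_\lambda}A}{9\lambda},\qquad\alpha'_\lambda=\frac{\mathbf 1_{\Omega_\lambda}T_hA}{9\lambda}.$$

Start with $\mathcal L=G$, and repeat the following steps while $|\mathcal L|>r$.

1. Put $E=\mathcal L-\mathcal L$. Choose $\mathbf z$ by Lemma 4, and choose any nonzero $h\in E$.
2. Form $\alpha_\lambda$, $\alpha'_\lambda$, and their probes at all levels.
3. Remove each key $k$ for which some probe $f$ and some $z\in G$ satisfy
$$\Big|\sqrt{\langle T_kH',T_zf\rangle}-\sqrt{\langle H,T_zf\rangle}\Big|>2\sqrt{2\xi}.$$

If some $\alpha_\lambda$ or $\alpha'_\lambda$ is not sparse, or if a round removes no key, the attack returns the empty list. There are at most $M$ rounds, each taking polynomial time.

### 4.4 Top-$r$ Rank Guarantee

**Theorem 2 (Sufficient budgets).** *There is a constant $C$ with the following property. If $1\le r<M$, $0<\delta<1$, and $\Phi_r\ge C\log^{16}(W/\delta)$, then an attack running in time polynomial in $W$ and $n$ returns a list of at most $r$ keys. For every $p\in\mathcal P_\varepsilon$ and every $k^\star$, the list contains $k^\star$ with probability at least $1-\delta$.*

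*Proof.* Suppose first that $n\ge W$. Shifting profiling observations simulates the attack distribution under any key. Split both samples into $O(\Lambda)$ batches, compare every pair of keys by Fact 2, and take majorities. The conditions of Fact 2 hold because $\Phi_0\ge C\Lambda^3$. With probability at least $1-\delta$, the key $k^\star$ wins all its comparisons, and we return it.

Now let $n<W$ and use the attack of Section 4.3.

*Concentration.* We impose three conditions for all spread tuples, all $h\ne0$, and all levels at once. They then cover the adaptive choices in step 1.

(i) Let $\bar g=n(p+T_hp)*\mu$ and $g_A=(A+T_hA)*\mu$. At each point, $g$ and $g_A$ have mean $\bar g$ and are sums of independent terms in $[0,2\Lambda^2]$. We require $\sqrt g$ and $\sqrt{g_A}$ to be within $\sqrt{\lambda_0}$ of $\sqrt{\bar g}$, as in Fact 1(a). On $\Omega_\lambda$ this gives
$$n(p+T_hp)\le\bar g\le4\lambda,\qquad g_A\le9\lambda.\tag{5}$$
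In particular, $\alpha_\lambda$ and $\alpha'_\lambda$ are sparse.

(ii) Condition on $F$ and $A$, which determine all probes. For every probe $f$ and every $z$, we require the conclusion of Fact 1(a), with $a=1$, for $\langle H,T_zf\rangle$ and $\langle H',T_zf\rangle$.

(iii) Condition on an $F$ that satisfies its part of (i). Put $\phi=(p-T_hp)\mathbf 1_{\Omega_\lambda}$, and let $\omega_1,\dots,\omega_n$ be the observations in $A$. Define
$$Y=\langle p-T_hp,\alpha_\lambda-\alpha'_\lambda\rangle=\frac1{9\lambda}\sum_{i=1}^n\big(\phi(\omega_i)-\phi(\omega_i+h)\big).$$
Its mean is $\bar Y=n\|\phi\|_2^2/(9\lambda)$. By the first part of (5), each summand is at most $1/n$ in absolute value. Their second moments sum to at most
$$\frac{2n}{81\lambda^2}\langle p+T_hp,\phi^2\rangle\le\frac{\bar Y}n.$$
We require the conclusion of Fact 1(b), which implies $Y\ge\bar Y/2-2\xi/n$.

There are at most $M^{J+1}$ pairs $(\mathbf z,h)$, so the total number of requirements is $e^{O(\Lambda^2)}$. For large $C_1$, all of them hold with probability at least $1-\delta$. Assume this from now on.

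*The correct key survives.* The observations in $T_{k^\star}H'$ and in $H$ have the same law. By (ii), step 3 never removes $k^\star$.

*Every round removes a key.* Suppose that some round removes none. By (ii), for every $k\in\mathcal L$, every probe $f$ of that round, and every $z$,
$$\Big|\sqrt{m\langle p,T_{z+k^\star-k}f\rangle}-\sqrt{\langle H,T_zf\rangle}\Big|\le3\sqrt{2\xi}.$$
Comparing two keys of $\mathcal L$ shows that these probes are $(E,\eta)$-stable with $\eta=\sqrt{72\xi/m}$. Since $-h\in E$, each $\alpha\in\{\alpha_\lambda,\alpha'_\lambda\}$ satisfies
$$|\langle p-T_hp,\alpha\rangle|\le\eta\big(2\sqrt{\langle p,\alpha\rangle}+\eta\big).$$
Apply Lemma 5 and (iii), noting that $\sqrt s/r\le\sqrt{m/s}$ and $m\le n$. At every level,
$$\bar Y=O(\xi)\Big(\frac1{\sqrt{ms}}+\frac1m\Big).\tag{6}$$

On the other hand, $\|p-T_hp\|_1\ge2\varepsilon$, so some level has $\|\phi\|_1\ge\varepsilon/\Lambda$. Every level satisfies $\lambda|\Omega_\lambda|\le\lambda_0W$. This is immediate for $\lambda=\lambda_0$, and otherwise $\lambda|\Omega_\lambda|\le2\|g\|_1\le8ns\le8W$. At the chosen level, Cauchy–Schwarz gives
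$$\bar Y\ge\frac{n\varepsilon^2}{9\Lambda^2\lambda_0W}.$$
Combining this with (6) yields
$$1=O(\Lambda^8)\Big(\sqrt{\frac\Gamma s}+\frac W{nm\varepsilon^2}\Big).$$
But $nm\varepsilon^2/W\ge\Phi_r$. Also $s/\Gamma\ge\Phi_r/2$, by the choice of $s$ and the identity $W/(n\Gamma)=nm\varepsilon^4/W$. For large $C$, this contradicts $\Phi_r\ge C\Lambda^{16}$. ∎

### 4.5 Trace-Complexity Interpretation

For equal budgets, the threshold $\Phi_r\asymp1$ in Theorems 1 and 2 is
$$N_p=N_a\asymp\frac{\sqrt W}{\varepsilon^2}+\Big(\frac{W^2}{s_r\varepsilon^4}\Big)^{1/3}+\Big(\frac{W^2}{r\varepsilon^4}\Big)^{2/7}.$$
If $M$ is a power of two, then $r<s_r\le2r$. Up to logarithms, allowing $r$ guesses then divides the number of traces by $r^{1/3}$, until the floor $\sqrt W/\varepsilon^2$ is reached.

## 5 Guessing Entropy up to Constant Factors

A second stage removes the logarithmic loss in the rank when $M$ is a power of two. It uses the pairwise Cantelli bound of [1, Theorem 8], with a kernel built from the surviving list.

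### 5.1 A List-Dependent MMD Score

**Lemma 6.** *Let $p\in\mathcal P_\varepsilon$ and $\Lambda=2\log W$. Let $\mathcal L\ni k^\star$ be a fixed list with $|\mathcal L|\le W/(n\Lambda)$. With $3n$ profiling and $m$ attack observations, one can score $\mathcal L$ so that $k^\star$ has expected rank $O(1+\Gamma)$ within it.*

*Proof.* Write $p_k=T_{-k}p$, $q=p_{k^\star}$, and $p_{\mathcal L}=\sum_{k\in\mathcal L}p_k$. From a profiling histogram $F$ of size $n$, define
$$F_{\mathcal L}=\sum_{k\in\mathcal L}T_{-k}F,\qquad\kappa=\frac1{1+F_{\mathcal L}},\qquad\langle f,f'\rangle_\kappa=\sum_\omega\kappa(\omega)f(\omega)f'(\omega).$$
Then $\Delta_k=\|q-p_k\|_\kappa^2$ is the squared MMD for the diagonal kernel with entries $\kappa$. We need three properties of this kernel.

First, $\sum1/\kappa=W+n|\mathcal L|\le2W$. By Cauchy–Schwarz, $\Delta_k\ge2\varepsilon^2/W$ for $k\ne k^\star$.

Second, $F_{\mathcal L}(\omega)$ is binomial with parameters $n$ and $p_{\mathcal L}(\omega)$. Hence $p_{\mathcal L}(\omega)\,\mathbb E\kappa(\omega)\le1/n$, and
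$$\mathbb E\sum_{k\in\mathcal L}\langle q,p_k\rangle_\kappa\le\frac1n.\tag{7}$$
The right-hand side does not grow with the list.

Third, apply Fact 1(a) with $\xi=\Lambda$ at every point. Except with probability $2/W$,
$$np_{\mathcal L}\le\big(\sqrt{F_{\mathcal L}}+\sqrt{2\Lambda}\big)^2\le3\Lambda/\kappa.\tag{8}$$
The exceptional event adds at most $2M/W\le1$ to the expected rank. Condition on an $F$ satisfying (8).

Let $\hat q$ be the empirical attack distribution. Let $\hat p_k$ and $\hat p'_k$ be the empirical distributions of the two remaining profiling batches, shifted by $-k$. Use the score
$$S(k)=-\langle\hat q-\hat p_k,\ \hat q-\hat p'_k\rangle_\kappa.$$
With $e=\hat q-q$, $e_k=\hat p_k-p_k$, and $e'_k=\hat p'_k-p_k$,
$$-S(k)=\Delta_k+\|e\|_\kappa^2+\langle q-p_k,2e-e_k-e'_k\rangle_\kappa-\langle e,e_k+e'_k\rangle_\kappa+\langle e_k,e'_k\rangle_\kappa.$$
The term $\|e\|_\kappa^2$ cancels in the gap $D_k=S(k^\star)-S(k)$. The gap is therefore $\Delta_k$ plus three linear and six bilinear terms, all centered.

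By (8), each linear term has variance at most
$$\frac4m\sum\kappa^2p_{\mathcal L}(q-p_k)^2\le\frac{12\Lambda\Delta_k}{nm}.$$
Each bilinear term pairs two independent batches with laws $a,a'\in\{q,p_k\}$. It is an average of at least $nm$ uncorrelated, doubly centered kernel values, each with second moment at most $\sum\kappa^2aa'$. Since $\kappa\le1$,
$$\sum\kappa^2aa'\le\|q\|_\kappa^2+\|p_k\|_\kappa^2=\Delta_k+2\langle q,p_k\rangle_\kappa.$$
It follows that $\mathrm{Var}(D_k)=O\big((\Lambda\Delta_k+\langle q,p_k\rangle_\kappa)/(nm)\big)$.

Cantelli's inequality gives $\Pr[D_k\le0]\le\mathrm{Var}(D_k)/\Delta_k^2$. Sum over the wrong keys, average over $F$, and use (7). The expected number of crossings on the event (8) is
$$O\Big(\frac{|\mathcal L|\Lambda W}{nm\varepsilon^2}+\frac{W^2}{n^2m\varepsilon^4}\Big)=O(\Gamma).\qquad∎$$

### 5.2 Minimax Guessing Entropy

**Theorem 3 (Power law for GE).** *There is a constant $C'$ such that the following hold whenever $\Phi_0\ge C'\log^{17}W$.*

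*(a) For every abelian $G$, $\mathrm{GE}^\star=O(\min\{M,1+\Gamma\})$.*

*(b) If $M$ is a power of two, then $\mathrm{GE}^\star=\Theta(\min\{M,1+\Gamma\})$.*

*(c) If $M$ is prime and $\Gamma\le M/(C'\log^{16}W)$, then*
$$\Omega\Big(1+\frac\Gamma{\sqrt m}\Big)\le\mathrm{GE}^\star\le O\Big(1+\frac{\Gamma\log^{16}W}{\sqrt m}\Big).$$

*Proof.* We use Theorem 2 with $\delta=1/W$, so $\Lambda=2\log W$. Its failure adds at most $M/W\le1$ to GE. Keys outside the returned list are ranked last.

(a) Let $r=\max\{1,\lfloor W/(n\Lambda)\rfloor\}$. If $r\ge M$, take $\mathcal L=G$. Otherwise
$$\Phi_r\ge\min\{\Phi_0,r/\Gamma\}\ge\Phi_0/(2\Lambda),$$
so Theorem 2 supplies a list $\mathcal L$ of at most $r$ keys. If $r=1$, we are done. If $r>1$, apply Lemma 6 with fresh batches.

(b) Put $r=\min\{M-1,\lfloor c\Gamma/2\rfloor\}$. If $r\ge1$, then $\Phi_r\le2r/\Gamma\le c$, and Theorem 1 gives $\mathrm{GE}^\star\ge0.4\min\{M,c\Gamma/2\}$. If $r=0$, then $\Gamma<2/c$ and the bound $\mathrm{GE}^\star\ge1$ suffices.

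(c) Here $s_r=M$ for every $r<M$. Apply Theorem 1 with $r=\lfloor c\Gamma/\sqrt m\rfloor$ and Theorem 2 with $r=\lceil C\Lambda^{16}\Gamma/\sqrt m\rceil$. If the first value is zero or the second is at least $M$, the corresponding bound is trivial. ∎

## 6 Discussion

### 6.1 Limits of Margin-Based Guarantees

The end-to-end result of [1] measures separation by ideal clipped margins. For a threshold $\tau\in(0,1)$, put $\psi(u,x)=\log\max\{p(u\mid x),\tau\}$. The margins are $\Delta_k^\star=\langle p-T_{k-k^\star}p,\psi\rangle$. Since $\psi$ takes values in $[\log\tau,0]$, margins of at least $\varepsilon\log(1/\tau)$ imply $p\in\mathcal P_\varepsilon$, and our attacks apply. The lower bound also transfers.

**Corollary 1.** *Let $\varepsilon\le1/16$, $\tau\le1/(2M)$, and $\Phi_r\le c/16$. Then the conclusion of Theorem 1 holds with leakages for which $\Delta_k^\star\ge2\varepsilon^2$ for every wrong key.*

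*Proof.* Doubling $\varepsilon$ multiplies $\Phi_r$ by at most $16$, so Theorem 1 applies at separation $2\varepsilon$. In each observation, replace the first coordinate by a fresh uniform value with probability $1/2$. Any attack can simulate this, so the lower bound persists. The new leakage $\tilde p$ lies in $\mathcal P_\varepsilon$, and its posteriors are at least $1/(2M)$. Clipping is thus inactive, and Pinsker's inequality gives $\Delta_k^\star=\mathrm{KL}(T_{k-k^\star}\tilde p\,\|\,\tilde p)\ge2\varepsilon^2$. ∎

For XOR and such $\varepsilon$ and $\tau$, no choice of learner or concentration inequality can therefore guarantee a GE of smaller order than $\min\{M,1+\Gamma\}$ from ideal margins $2\varepsilon^2$ alone. This is consistent with the exponential bound of [1], which assumes that the *learned* margins are already positive.

### 6.2 Non-Profiled Collision Attacks

A collision attack compares the leakage of two subkeys and recovers their difference [18]. Suppose that the two subkeys leak identically and that the two samples are independent. The first sample then plays the role of the profiling set, and Theorems 1–3 hold for the rank of the difference. The non-profiled attack of [1] relies on Hamming-weight classes. Our lower bounds do not cover leakage restricted to such a model.

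### 6.3 Scope of the Bounds

The alphabet size $L$ can be exponential in the trace length, and structured leakage can be far easier than the worst case. Our constants and logarithmic factors are large. The theorems describe growth rates and give no numerical trace counts for an AES byte or for ASCAD. We also leave open the removal of the logarithms in Theorem 2, alphabets with $L<M$, and chosen inputs.

Subgroups are known to obstruct noise amplification by masking, which makes prime-order groups attractive to designers [19]. Here their effect is the opposite. In the range of Theorem 3(c), the absence of subgroups lowers the term $\Gamma$ in the adversary's worst-case GE by a factor of about $\sqrt m$.

## References

1. Nouraniboosjin, S., Ganji, F.: How many traces suffice? PAC guarantees for profiled and non-profiled side-channel analysis. Manuscript
2. Standaert, F.X., Malkin, T.G., Yung, M.: A unified framework for the analysis of side-channel key recovery attacks. In: EUROCRYPT (2009)
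3. de Chérisey, E., Guilley, S., Rioul, O., Piantanida, P.: Best information is most successful. IACR TCHES **2019**(2) (2019)
4. Béguinot, J., Rioul, O., Masure, L., Standaert, F.X., Cheng, W., Guilley, S.: Scalable information theoretic evaluation of the rank statistics in side-channel attacks. Cryptology ePrint Archive (2025)
5. Masure, L., Cassiers, G., Hendrickx, J., Standaert, F.X.: Information bounds and convergence rates for side-channel security evaluators. IACR TCHES **2023**(3), 522–569 (2023)
6. Chan, S.O., Diakonikolas, I., Valiant, G., Valiant, P.: Optimal algorithms for testing closeness of discrete distributions. In: SODA (2014)
7. Bhattacharya, B.B., Valiant, G.: Testing closeness with unequal sized samples. In: NeurIPS (2015)
8. Gerber, P.R., Polyanskiy, Y.: Likelihood-free hypothesis testing. arXiv:2211.01126 (2022)
9. Gerber, P.R., Han, Y., Polyanskiy, Y.: Minimax optimal testing by classification. In: COLT (2023), arXiv:2306.11085
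10. Kumar, G., Pote, Y., Scarlett, J.: Asymmetric likelihood-free hypothesis testing. arXiv:2610.29798 (2026)
11. Gao, C., Zhang, A.Y.: Iterative algorithm for discrete structure recovery. arXiv:1911.01018 (2019)
12. Paninski, L.: A coincidence-based test for uniformity given very sparsely sampled discrete data. IEEE Trans. Inf. Theory **54**, 4750–4755 (2008)
13. Valiant, P.: Testing symmetric properties of distributions. SIAM J. Comput. **40**(6), 1927–1968 (2011)
14. Diakonikolas, I., Kane, D.M.: A new approach for testing properties of discrete distributions. In: FOCS (2016)
15. Devroye, L., Lugosi, G.: Combinatorial Methods in Density Estimation. Springer (2001)
16. Babai, L., Szemerédi, E.: On the complexity of matrix group problems I. In: FOCS (1984)
17. Boucheron, S., Lugosi, G., Massart, P.: Concentration Inequalities. Oxford University Press (2013)
18. Moradi, A., Standaert, F.X.: Moments-correlating DPA. In: ACM Workshop on Theory of Implementation Security (2016)
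19. Dziembowski, S., Faust, S., Skórski, M.: Optimal amplification of noisy leakages. In: TCC 2016-A (2016)

Table 1: Worst-case bounds over $\mathcal P_\varepsilon$, for $L\ge\max\{M,256\}$ and $\varepsilon\le1/8$.

| Key group | Condition | Bound | Source |
|---|---|---|---|
| Any abelian | $\Phi_r\le c$ | $\Pr[R\le(r+1)/2]\le0.6$ for every attack | Theorem 1 |
| Any abelian | $\Phi_r\ge C\log^{16}(W/\delta)$ | $\Pr[R\le r]\ge1-\delta$ is achievable | Theorem 2 |
| Order a power of two | $\Phi_0\ge C'\log^{17}W$ | $\mathrm{GE}^\star=\Theta(\min\{M,1+\Gamma\})$ | Theorem 3(b) |
| Prime order | $\Phi_0\ge C'\log^{17}W$ and $\Gamma\le M/(C'\log^{16}W)$ | $\mathrm{GE}^\star$ is $1+\Gamma/\sqrt m$ up to logarithms | Theorem 3(c) |
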